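# The Cost of Normalizing the Log-Homotopy in Euler-Discretized Gaussian Particle Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Daum derived particle flows for the homotopy $p_0^{\alpha}p_1^{\beta}$, set $\alpha+\beta=1$, and chose $\beta$ to mitigate stiffness. We determine how much accuracy a choice of homotopy can provide. We consider linear Gaussian updates with a fixed bound on the variance reduction, $N$ Euler–Maruyama steps, and diffusion proportional to the prior covariance. The error is measured in both mean and covariance. If $\alpha+\beta=1$ and $\beta$ is uniformly bounded, the best worst-case error has exact order $1/(N\log^4N)$ without diffusion, and exact order $N^{-3}$ with the best diffusion. Without the normalization, an explicit monotone homotopy built from Zolotarev's rational function makes the same integrator converge exponentially. It is optimal to within two steps among flows without diffusion, and diffusion can at most double the exponent.

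**Keywords.** particle flow filters, log-homotopy, stiffness, Euler–Maruyama method, order barrier, rational approximation

## 1 Introduction

Let $p_0$ be a prior density and $p_1$ the corresponding posterior. A particle flow filter [2] moves samples from $p_0$ to $p_1$ through a family of intermediate densities. Dai and Daum [1] studied the family

$$p(x,\lambda)\propto p_0^{\alpha(\lambda)}(x)\,p_1^{\beta(\lambda)}(x),\qquad \alpha(0)=\beta(1)=1,\quad \alpha(1)=\beta(0)=0. \tag{1}$$

It contains the usual straight line $\beta=1-\alpha=\lambda$. They selected a homotopy by balancing control energy against the condition number of the Hessian of $\log p$. That condition number depends only on $\beta/(\alpha+\beta)$, so they imposed $\alpha+\beta=1$. We call such a homotopy *normalized*.

Stiffness matters because it limits the accuracy of a given number of integration steps. How accurate can $N$ steps be under the best homotopy? We study this question for linear Gaussian updates, the Euler–Maruyama method, and diffusion proportional to the prior covariance. Suppose that the measurement reduces variances by at most a fixed factor $\kappa\ge2$. The best worst-case error in mean and covariance is then as follows, with an explicit $\theta\le e^{-\pi^2/\log(16\kappa)}$.

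| Homotopy | Diffusion | Best error | Theorems |
|---|---|---|---|
| normalized, $\beta$ bounded | none | $\Theta(1/(N\log^4N))$ | 3.1, 3.2 |
| normalized, $\beta$ bounded | optimized | $\Theta(N^{-3})$ | 3.1, 3.2 |
| general | none | $\Theta(\theta^{2N})$ | 4.1, 4.2 |
| general | optimized | between orders $\theta^{4N}$ and $\theta^{2N}$ | 4.1, 4.2 |

The straight line has error of order $1/N$. Without diffusion, bounded normalized homotopies can therefore gain a factor $\log^4N$ and no more. Releasing the normalization gives an exponential gain.

Earlier work on stiff particle flows concerns step sizes, coordinates and explicit solutions [3, 4, 5]. For other transport flows, schedules that minimize Lipschitz constants are known [6, 7]. The closest result is due to Becker, Kargin, Hassibi, Ozdaglar and Parrilo [8]. They realize Zolotarev's approximation of the inverse square root, familiar from matrix computations [10], by an interpolant schedule with a modified Euler rule. They also prove its minimax optimality for centered Gaussians among deterministic linear score-query schemes with predetermined coefficients.

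The covariance part of our Theorem 4.1 and the diffusion-free case of Theorem 4.2 are the counterparts of that result. In [8], however, the mean is removed beforehand and added back afterwards. A particle flow must produce the mean and the covariance with the same steps. Our main contribution is to show that these two tasks conflict under normalization, to find the exact cost, and to remove the conflict within the family (1).

Levy and Elad [9] perturb a schedule to make midpoint sampling exact for one fixed Gaussian spectrum. Our Theorem 3.2 also solves for a correction to a schedule, but must do so uniformly over a continuum of spectra. Two-exponent paths through flattened densities were used for parallel tempering in [11].

Section 2 defines the error and reduces it to scalar recursions. Section 3 treats normalized homotopies and Section 4 treats general ones. Section 5 gives an example and Section 6 concludes. The proofs are in the Appendix.

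*Notations.* For a matrix, $\|\cdot\|$ is the spectral norm, and $A\le A'$ means that $A'-A$ is positive semi-definite. The $\ell^1$ norm of a vector is $|\cdot|_1$. A dot denotes $d/d\lambda$, and $\log$ is the natural logarithm. The coefficient of $\sigma^j$ in the Taylor series of $f$ at $0$ is $[f]_j$. The Chebyshev polynomial of degree $j$ is $T_j$.

## 2 The Discretized Flow and Its Error

We make the following assumptions throughout.

**(A1)** The prior is $\mathcal N(\bar x_0,P_0)$, and the measurement is $z=Hx+\text{noise}$, with independent $\mathcal N(0,R)$ noise. Both $P_0$ and $R$ are positive definite.

Write the posterior as $\mathcal N(\bar x_0+K(z-H\bar x_0),P_1)$, and put $S=HP_0H^T+R$. For $\kappa>1$, let $\mathcal P_\kappa$ be the set of these problems, in all dimensions, with $P_0\le\kappa P_1$.

**(A2)** The functions $\alpha,\beta$ in (1) are continuously differentiable. On $[0,1]$, $a=\alpha+\beta$ is positive and $M=\alpha P_0^{-1}+\beta P_1^{-1}$ is positive definite.

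**(A3)** The diffusion matrix is $Q=\gamma(\lambda)P_0$, where $\gamma\ge0$ is continuous.

We call $(\alpha,\beta,\gamma)$ a *design*. A design may depend on $N$, but not on the observed value of $z$.

Let $\bar x(\lambda)$ be the mean of (1). The drift in [1, Theorem 2.1] is affine in $x$ and equals $\dot{\bar x}$ at $\bar x$. Writing its Jacobian in terms of $M$ gives the flow

$$dx=f\,d\lambda+Q^{1/2}dW_\lambda,\qquad f=\dot{\bar x}+F(x-\bar x),\qquad F=-\tfrac12QM-\tfrac12M^{-1}\dot M. \tag{2}$$

Its exact solution has density (1) [1, Theorem 2.2]. No integrator for (2) is prescribed in [1]. We use the Euler–Maruyama method

$$x_{k+1}=x_k+\frac1N f(x_k,\lambda_k)+\Big(\frac{Q(\lambda_k)}N\Big)^{1/2}\eta_k,\qquad \lambda_k=\frac kN,\quad 0\le k<N,$$

with $x_0\sim p_0$ and independent standard normal vectors $\eta_k$. The law of $x_N$ has the form $\mathcal N(\bar x_0+\hat K(z-H\bar x_0),\hat P)$. Define

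$$\mathcal E=\max\Big\{\big\|P_1^{-1/2}\hat PP_1^{-1/2}-I\big\|,\ \big\|P_1^{-1/2}(\hat K-K)S^{1/2}\big\|\Big\}.$$

The first term is the relative covariance error. The second is the error of the mean, in posterior standard deviations, per unit of standardized innovation.

**Lemma 2.1.** *Put $w=a/(a+\beta\sigma)$ and $q_k=\gamma(\lambda_k)/N$. Starting from $v_0=y_0=1$, define rational functions of $\sigma$ by*

$$g_k=1-\frac{\dot a+\dot\beta\sigma}{2N(a+\beta\sigma)}-\frac{q_k}2(a+\beta\sigma),\qquad v_{k+1}=g_k^2v_k+q_k,\qquad y_{k+1}=w+g_k(y_k-w)+\frac{\dot w}N, \tag{3}$$

*where functions of $\lambda$ are evaluated at $\lambda_k$. Let*

$$E_v=(1+\sigma)v_N-1,\qquad E_y=(1+\sigma)y_N-1.$$

*If $\sigma_i$ are the eigenvalues of $P_0H^TR^{-1}H$, then*

$$\mathcal E=\max_i\max\big\{|E_v(\sigma_i)|,\ |E_y(\sigma_i)|/\sqrt{\sigma_i}\big\}.$$

*The second entry is omitted when $\sigma_i=0$. The problem is in $\mathcal P_\kappa$ exactly when all $\sigma_i\le\kappa-1$.*

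**Remark 2.1.** Unequal steps only rescale the numbers $\dot a/N$, $\dot\beta/N$ and $q_k$ in (3). Our lower bounds allow arbitrary values of these numbers, with $q_k\ge0$, so they also hold on every deterministic nonuniform grid.

**Remark 2.2.** A lower bound needs some restriction on $Q$. Take a normalized homotopy and a step with $\beta=1$, $\dot\beta=N$ and $Q=NKRK^T$. This step is the perturbed-observation Kalman update [13], which is exact when applied to the prior.

## 3 The Best Accuracy of a Normalized Homotopy

Suppose that $\alpha+\beta=1$. Step $k$ is then described by the triple

$$(t_k,d_k,q_k)=\Big(\beta(\lambda_k),\ \frac{\dot\beta(\lambda_k)}{2N},\ \frac{\gamma(\lambda_k)}N\Big).$$

With $w=1/(1+t\sigma)$, a step $(t,d,q)$ acts by

$$\begin{aligned}
v&\mapsto\big[1-d\sigma w-\tfrac q2(1+t\sigma)\big]^2v+q,\\
y&\mapsto y-d\sigma w(y+w)-\tfrac q2\big[(1+t\sigma)y-1\big].
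\end{aligned} \tag{4}$$

For a pair of functions $G=(G_v,G_y)$, define

$$\ell_1(G)=[G_v]_1-[G_y]_1,\qquad \ell_2(G)=2[G_y]_2-3[G_v]_2-[G_v]_1.$$

The following identity for $E=(E_v,E_y)$ expresses the conflict between mean and covariance.

**Lemma 3.1.** *For any finite sequence of steps (4) with all $q_k=0$,*

$$[E_v]_1=1-2\sum_kd_k,\qquad \ell_1(E)=0,\qquad \ell_2(E)+[E_v]_1^2=\sum_kd_k^2. \tag{5}$$

If these Taylor coefficients are small, the first equation forces $\sum d_k\approx1/2$. The right side of the last equation is then at least about $1/(4N)$, whatever the nodes $t_k$ and the signs of the $d_k$. A sum of squares similarly obstructs raising the order of a first-order method by composition [12, Section II.4]. Here the free nodes can absorb it in the covariance alone, but not in the covariance and the mean together.

Note that $2N\sum d_k^2$ is a Riemann sum for $\int_0^1\frac12\dot\beta^2d\lambda$. Thus (5) also identifies the energy term in the objective of [1] with a component of the discretization error.

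**Theorem 3.1.** *Assume (A1)–(A3) and fix $B\ge1$. There is a constant $c>0$, depending only on $B$, with the following property. For each $N\ge2$ there is one problem in $\mathcal P_2$, of dimension $50N^3+1$, on which every normalized design with $|\beta|\le B$ satisfies*

1. *$\mathcal E\ge c/(N\log^4N)$ if $\gamma\equiv0$;*
2. *$\mathcal E\ge c/N^3$ for every $\gamma$;*
3. *$\mathcal E\ge\min\{4,\bar q^{\,2}\}/(16N)$, where $\bar q=\sum_kq_k$.*

The design may be chosen with full knowledge of $P_0$, $H$ and $R$. If it is chosen before the problem, Lemma 2.1 shows that a one-dimensional problem already gives the same bounds.

**Remark 3.1.** The problem in Theorem 3.1 has $M=\operatorname{diag}(1+\beta\sigma_i)$. Its spectral and nuclear condition numbers increase as $\beta$ moves away from $0$. Clipping a path that leaves $[0,1]$ therefore lowers the objective of [1]. Hence, for either norm and any weight, the minimizers of that objective are covered with $B=1$.

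**Remark 3.2.** The exponential stability rate in [1, Theorem 2.3] is proportional to the smallest eigenvalue of $Q$. By part 3, keeping $\gamma$ bounded away from zero limits a normalized flow to first-order accuracy.

The first two bounds are attained, including the power of the logarithm.

**Theorem 3.2.** *Assume (A1)–(A3) and fix $\kappa>1$. There are constants $C,N_0$, depending only on $\kappa$, such that for each $N\ge N_0$:*

1. *some normalized design with $0\le\beta\le1$ and $\gamma\equiv0$ has $\mathcal E\le C/(N\log^4N)$ on every problem in $\mathcal P_\kappa$;*
2. *some normalized design with $0\le\beta\le1$ and $\gamma\le C/N$ has $\mathcal E\le C/N^3$ on every problem in $\mathcal P_\kappa$.*

Thus a vanishing amount of diffusion raises the attainable order from one to three. These designs oscillate and are obtained by a fixed point argument. Their purpose is to show that Theorem 3.1 is sharp.

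## 4 Exponential Accuracy Through General Homotopy

Let $\operatorname{cn}$ and $\operatorname{dn}$ be the Jacobi functions of modulus $\sqrt{1-1/\kappa}$, with quarter periods $\mathsf K,\mathsf K'$ and nome $\theta=e^{-\pi\mathsf K'/\mathsf K}$. For an integer $m\ge0$, let $\chi_m$ be the modulus whose nome is $\theta^{2m+1}$, and put

$$Z_m=\frac{\chi_m^2}{2-\chi_m^2},\qquad s_j=\operatorname{cn}^2\frac{j\mathsf K}{2m+1}\quad(1\le j\le2m).$$

Then $1>s_1>\dots>s_{2m}>0$. By Lemma A.2,

$$Z_m\le8\theta^{2m+1},\qquad Z_m\sim8\theta^{2m+1}\ \ (m\to\infty),\qquad \theta\le e^{-\pi^2/\log(16\kappa)}. \tag{6}$$

Given $N\ge2$, set

$$m=N-2,\qquad \delta=\frac{Z_m}{4\sqrt\kappa},\qquad \Gamma=\frac{\sqrt{1-Z_m}}{\delta}.$$

Prescribe the following values at $\lambda_k$, where $j=m+1-k$ in the middle row.

| $k$ | $\alpha$ | $\beta$ | $\dot\alpha/N$ | $\dot\beta/N$ |
|---|---|---|---|---|
| $0$ | $1$ | $0$ | $-2(\Gamma-1)$ | $0$ |
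| $1,\dots,m$ | $(1-s_{2j-1})/2$ | $s_{2j-1}/2$ | $s_{2j}-s_{2j-1}$ | $s_{2j-1}-s_{2j}$ |
| $N-1$ | $0$ | $1/2$ | $0$ | $1-\delta$ |

The first step inflates the particles about the prior mean. The middle steps give the covariance the correct shape. The last step contracts the particles about the posterior mean, which cancels the inflation and suppresses the accumulated error of the mean.

**Theorem 4.1.** *Assume (A1), and let $\kappa>1$, $N\ge2$ and $Q=0$. The table is interpolated by a homotopy satisfying (A2), with $\alpha$ non-increasing and $\beta$ increasing. On every problem in $\mathcal P_\kappa$, this homotopy gives*

$$\mathcal E\le Z_{N-2}\le8\exp\Big(-\frac{(2N-3)\pi^2}{\log(16\kappa)}\Big).$$

**Theorem 4.2.** *Assume (A1)–(A3), and let $\kappa>1$ and $N\ge1$.*

1. *There is a problem in $\mathcal P_\kappa$, of dimension $2N+2$, on which every design with $\gamma\equiv0$ has $\mathcal E\ge Z_N$.*
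2. *There is a problem in $\mathcal P_\kappa$, of dimension $4N+2$, on which every design has $\mathcal E\ge Z_{2N}$.*

For $0<\varepsilon<1$, let $m(\varepsilon)$ be the least $m$ with $Z_m\le\varepsilon$. Without diffusion, the least number of steps that guarantees error $\varepsilon$ on $\mathcal P_\kappa$ lies between $m(\varepsilon)$ and $m(\varepsilon)+2$. By (6),

$$m(\varepsilon)\le\Big\lceil\frac{\log(16\kappa)\log(8/\varepsilon)}{2\pi^2}\Big\rceil.$$

For fixed $\kappa\ge2$, Section 3 shows that the corresponding number for bounded normalized homotopies has order $\varepsilon^{-1}\log^{-4}(1/\varepsilon)$. With optimized diffusion it has order $\varepsilon^{-1/3}$.

**Remark 4.1.** The homotopy of Theorem 4.1 is matched to its grid, and only the final particles are accurate. The analysis assumes exact arithmetic. In floating point, the final contraction can cost about $\log_2(1/\delta)$ bits through cancellation.

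## 5 A Numerical Example

We evaluate the bound of Theorem 4.1 on the two-sensor scenario of [1], linearized at the prior mean and with $Q=0$. Here $P_0=\operatorname{diag}(1000,2)$, $R=0.04I$ and

$$H=\begin{bmatrix}-5/25.25&-0.5/25.25\\-5/67.25&6.5/67.25\end{bmatrix}.$$

The diagonal entries of $P_0^{1/2}H^TR^{-1}HP_0^{1/2}$ are approximately $1118.49$ and $0.49$. Its largest eigenvalue thus lies between $1118$ and $1119$. We may take $\kappa=1120$, for which $\log(16\kappa)<\pi^2$. Theorem 4.1 guarantees $\mathcal E<10^{-3}$ with six steps and $\mathcal E<4\times10^{-7}$ with ten.

For comparison, take ten equal steps along the straight line. At the largest eigenvalue, $|g_0|>54.9$ and $g_k>1-1/(2k)$ for $1\le k\le9$. Hence $|\prod g_k|>10$ and $\mathcal E>10^5$.

## 6 Conclusions

The normalization $\alpha+\beta=1$ leaves the condition number of the Hessian unchanged, but it has a large effect on integration error. For linear Gaussian updates, Euler–Maruyama steps and diffusion proportional to the prior covariance, bounded normalized homotopies converge only algebraically in the worst case. We found their exact orders with and without diffusion. The full family (1) converges exponentially.

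For general homotopies with diffusion, our bounds leave a factor of two in the exponent. The results do not address nonlinear measurements or higher-order integrators, and the algebraic barrier is proved only for uniformly bounded $\beta$.

## Appendix

We use Markov's inequality: a polynomial of degree $\nu$ bounded by $1$ on an interval of length $l$ has derivative bounded by $2\nu^2/l$ there. We also need two lemmas.

The function

$$\psi(\sigma)=\frac{\sqrt{1+\sigma}-1}{\sqrt{1+\sigma}+1}$$

maps $\mathbb C\setminus(-\infty,-1]$ conformally onto the unit disc. For $\varrho>1$, let $\Omega=\{\sigma:|\psi(\sigma)|\le1/\varrho\}$, with supremum norm $\|\cdot\|_\Omega$.

If $t=-1/\sigma$, then $2t-1=-(\psi+\psi^{-1})/2$. Thus $\Omega$ corresponds to the closed exterior of the Bernstein ellipse $\mathcal C$ with foci $0,1$ and parameter $\varrho$. In particular, $\Omega$ is compact and star-shaped about $0$.

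**Lemma A.1.** *Let $\xi_1,\dots,\xi_m\in(0,1)$ be the zeros of $T_m(2t-1)$, and let $p\in\{1,2\}$. Suppose that $f$ is analytic near $\Omega$ and real on the real axis. There is a vector $c\in\mathbb R^m$, depending linearly on $f$, such that*

$$\sum_j\frac{c_j}{(1+\xi_j\sigma)^p}=f(\sigma)+O(\sigma^m)\quad(\sigma\to0),\qquad |c|_1\le C_\varrho\,m\varrho^m\|f\|_\Omega.$$

**Proof.** The Lagrange polynomials of these nodes are

$$l_j(t)=\frac1m\Big(1+2\sum_{i=1}^{m-1}T_i(2\xi_j-1)T_i(2t-1)\Big).$$

They are bounded by $2\varrho^m$ on $\mathcal C$. For $p=1$, put

$$c_j=\frac1{2\pi\mathrm i}\oint_{\mathcal C}l_j(t)f(-1/t)\frac{dt}t.$$

The norm bound follows directly. For $i<m$ we have $\sum_j\xi_j^il_j(t)=t^i$, so expanding at infinity gives $\sum_jc_j\xi_j^i=(-1)^i[f]_i$. These are the required Taylor conditions. They form a real nonsingular Vandermonde system, so $c$ is real.

For $p=2$, apply the first case to $\int_0^1f(s\sigma)\,ds$, multiply by $\sigma$, and differentiate. Q.E.D.

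**Lemma A.2** (Zolotarev). *With the notation of Section 4, put*

$$U=\prod_{j=1}^m(1+s_{2j}\sigma),\qquad V=\prod_{j=1}^m(1+s_{2j-1}\sigma),\qquad v^*=(1-Z_m)\frac{U^2}{V^2}.$$

*Then $|(1+\sigma)v^*-1|\le Z_m$ on $[0,\kappa-1]$. There are points $0=\sigma_0<\dots<\sigma_{2m+1}=\kappa-1$ with*

$$(1+\sigma_j)v^*(\sigma_j)=1-(-1)^jZ_m.$$

*Moreover, (6) holds.*

**Proof.** The classical transformation of degree $2m+1$ for $\operatorname{dn}$ [14] states that, when $1+\sigma=\operatorname{dn}^{-2}u$,

$$(1+\sigma)\frac{U^2}{V^2}=\operatorname{dn}^{-2}\Big(\frac{(2m+1)\mathsf K(\chi_m)}{\mathsf K}\,u;\ \chi_m\Big).$$

As $u$ runs over $[0,\mathsf K]$, the right side oscillates between $1$ and $1/(1-\chi_m^2)$. It starts at $1$ and has its extrema at $u=j\mathsf K/(2m+1)$. Since $(1-Z_m)/(1-\chi_m^2)=1+Z_m$, the first two claims follow.

In terms of the theta constants of nome $h=\theta^{2m+1}$,

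$$Z_m=\frac{\vartheta_2^4}{\vartheta_3^4+\vartheta_4^4}\sim8h.$$

Their series give $\vartheta_2^4\le16h(1-h^2)^{-4}$ and $\vartheta_3^4+\vartheta_4^4\ge2(1+24h^2)$. Hence $Z_m\le8h$ for $h\le1/8$. For larger $h$, use $Z_m<1$. The bound on $\theta$ is the standard inequality $\pi\mathsf K/(2\mathsf K')\le\log(4\sqrt\kappa)$ [15, Chapter 5]. Q.E.D.

### Proof of Lemma 2.1

The law of the scheme is equivariant, and $\mathcal E$ is invariant, under invertible affine changes of $x$ and of $z$. After whitening and a singular value decomposition, we may assume that $\bar x_0=0$, $P_0=I$, $R=I$, and $H$ is rectangular diagonal with entries $\sqrt{\sigma_i}$. By (A3), the coordinates evolve independently.

In a coordinate with $\sigma>0$,

$$M=a+\beta\sigma,\qquad \bar x=(1-w)z/\sqrt\sigma,\qquad 1+F(\lambda_k)/N=g_k.$$

By induction, $x_k$ has variance $v_k$ and mean $(1-y_k)z/\sqrt\sigma$. The posterior corresponds to $v=y=1/(1+\sigma)$, and $P_1^{-1}=S=1+\sigma$. If $\sigma=0$, the variance is still $v_k$ and the mean stays zero. The claims follow. Q.E.D.

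### Proof of Lemma 3.1

Put $S_0=\sum d_k$, $S_1=\sum d_kt_k$, $D=\sum d_k^2$ and $r=\prod g_k$. Since $g_k=1-d_k\sigma+d_kt_k\sigma^2+O(\sigma^3)$,

$$r=1-S_0\sigma+\big(S_1+\tfrac12S_0^2-\tfrac12D\big)\sigma^2+O(\sigma^3).$$

We have $v_N=r^2$. By (4),

$$y_{k+1}+1=g_k(y_k+1)+\frac{d_kt_k\sigma^2}{(1+t_k\sigma)^2},$$

so $y_N+1=2r+S_1\sigma^2+O(\sigma^3)$. Therefore $[E_v]_1=[E_y]_1=1-2S_0$, and

$$[E_v]_2=2S_1+2S_0^2-D-2S_0,\qquad [E_y]_2=3S_1+S_0^2-D-2S_0.$$

Substitution gives $\ell_2(E)=D-(1-2S_0)^2$. Q.E.D.

### Proof of Theorem 3.1

Take $P_0=R=I$ and $H=\operatorname{diag}(\sqrt{\sigma_i})$, where

$$\sigma_i=\frac{i}{200BN^3},\qquad 0\le i\le50N^3.$$

These points form a uniform grid on $\mathcal I=[0,1/(4B)]$. In this proof, $C$ denotes absolute constants.

*Step 1: the cost of diffusion.* At $\sigma=0$ we have $g_k=1-q_k/2$ and

$$v_{k+1}-1=g_k^2(v_k-1)+q_k^2/4.$$

Put $\Phi_k=\prod_{j\ge k}(1-q_j/2)$, with $\Phi_N=1$. Then

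$$E_v(0)=\sum_k(\Phi_{k+1}q_k/2)^2=\sum_k(\Phi_{k+1}-\Phi_k)^2. \tag{7}$$

If $N\mathcal E\le1/4$, the Cauchy–Schwarz inequality gives $\sum|\Phi_{k+1}-\Phi_k|\le\sqrt{N\mathcal E}\le1/2$. All $\Phi_k$ are then at least $1/2$, and so

$$\bar q\le4\sqrt{N\mathcal E}. \tag{8}$$

This proves part 3.

*Step 2: from the grid to the interval.* Let $Y=\prod(1+t_k\sigma)$. By (4), $Y^2E_v$ and $Y^2E_y$ are polynomials of degree at most $5N$.

Split $\mathcal I$ into $N$ equal pieces. Since $|(\log Y^2)'|\le8NB/3$ on $\mathcal I$, the function $Y^2$ varies by a factor of at most $e^{2/3}<2$ on each piece. Each piece consists of $2(5N)^2$ grid cells. By Markov's inequality, the maximum modulus of either polynomial on a piece is at most twice its maximum over the grid points in that piece. Using $E_y(0)=0$ and $\sigma_i\le1$, we obtain

$$|E_v|,\ |E_y|\le4\mathcal E\quad\text{on }\mathcal I.$$

*Step 3: Taylor coefficients.* Suppose that $\bar q\le1$ and $4\mathcal E\le\varepsilon$, where $0<\varepsilon\le1/4$. Put

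$$\Lambda=\sum_k|d_k|,\qquad h=\frac1{2(B+\Lambda)},\qquad \varepsilon'=\varepsilon\log^4(1/\varepsilon)+\bar q.$$

On the disc $|\sigma|\le h$ we have $1/2\le|1+t_k\sigma|\le3/2$ and $\sum|g_k-1|\le2$. The additive terms in each of the affine recursions (4) have total modulus at most $3$. Hence all $v_k,y_k$ are analytic and bounded by $C$ on this disc.

Let $f$ be $E_v$ or $E_y$. Its Taylor polynomial of degree $\lceil\log_2(1/\varepsilon)\rceil$ differs from it by at most $C\varepsilon$ on $[0,h/2]\subset\mathcal I$. The polynomial is therefore bounded by $C\varepsilon$ there. Applying Markov's inequality once or twice gives

$$|[f]_j|\le C\varepsilon\log^4(1/\varepsilon)\,h^{-j},\qquad j=1,2.$$

Let $E^0$ be the error pair obtained by setting all $q_k$ to zero. On the disc, this changes the slope and the additive term of step $k$ by at most $Cq_k$. Hence each component of $E-E^0$ is bounded by $C\bar q$. By Cauchy's estimates,

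$$|[E^0_v]_j|,\ |[E^0_y]_j|\le C\varepsilon'(B+\Lambda)^j,\qquad j=1,2.$$

*Step 4: the sum of squares.* Apply Lemma 3.1 to $E^0$. Since $\varepsilon'\le C$,

$$1-2\Lambda\le C\varepsilon'(B+\Lambda),\qquad \frac{\Lambda^2}N\le\sum_kd_k^2\le C\varepsilon'(B+\Lambda)^2.$$

Use the first inequality when $\Lambda<1/4$ and the second otherwise. In both cases,

$$\varepsilon\log^4(1/\varepsilon)+\bar q\ge\frac1{CB^2N}. \tag{9}$$

Now let $u>0$ be sufficiently small in terms of $B$. If $\gamma\equiv0$ and $4\mathcal E\le\varepsilon=u/(N\log^4N)$, the left side of (9) is at most $Cu\log^4(1/u)/N$. This is a contradiction and proves part 1.

If $4\mathcal E\le\varepsilon=u/N^3$, then (8) gives $\bar q\le2\sqrt u/N\le1$. The left side of (9) is at most $C\sqrt u/N$. This contradiction proves part 2. Q.E.D.

### Proof of Theorem 3.2

We add corrections to the straight line so that many Taylor coefficients of the error take prescribed values. Constants depend only on $\kappa$, and $N$ is sufficiently large.

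Define $\varrho$ by $\psi(\kappa-1)=\varrho^{-400}$, so that $[0,\kappa-1]\subset\Omega$. Let $m$ be the least even integer with $\varrho^m\ge N^{1/100}$. Then $m=O(\log N)$ and $\varrho^m=O(N^{1/100})$.

Call a function analytic near $\Omega$ *flat* if its Taylor coefficients of orders $1,\dots,m$ vanish. A pair is flat if both components are. Schwarz's lemma in the variable $\psi$, together with $\psi(\sigma)\le\sigma/4$, shows that a flat function satisfies

$$|f(\sigma)-f(0)|\le2\|f\|_\Omega(\varrho\psi(\sigma))^{m+1}\le C\sigma N^{-3}\|f\|_\Omega,\qquad 0\le\sigma\le\kappa-1. \tag{10}$$

*Step 1: a family of designs.* Take the nodes $\xi_j$ of Lemma A.1. Since $m$ is even, $|\xi_j-\frac12|\ge1/(2m)$. Put $J=\lfloor N/8\rfloor$ and $J'=\lceil\sqrt N\rceil$. To each parameter

$$\zeta=(b,c,e)\in\mathbb R^2\times\mathbb R^m\times\mathbb R^m,\qquad |\zeta|_1\le N^{-9/10},$$

associate the following sequence of steps.

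(a) Start with the $3J$ straight-line steps $(k/(3J),\,1/(6J),\,0)$, for $0\le k<3J$.

(b) For $i=1,2$, put $\tau_i=i/3$. After the first $iJ$ steps of (a), insert $J$ copies of $(\tau_i+\frac14\operatorname{sgn}b_i,\ 0,\ 4|b_i|/J)$.

(c) Append the steps $(\xi_j,c_j,0)$, for $1\le j\le m$.

(d) For each $j$, define $\Delta_j\ge0$ and $\Delta_j'=\pm\Delta_j$ by $\Delta_j\Delta_j'(\xi_j-\frac12)=e_j$. Append a loop made of $J'$ copies of each of the following steps, in this order:

$$(\xi_j,\Delta_j/J',0),\quad(\tfrac12,\Delta_j'/J',0),\quad(\xi_j,-\Delta_j/J',0),\quad(\tfrac12,-\Delta_j'/J',0).$$

There are $5J+m+4mJ'\le N$ steps. Pad the sequence to length $N$ with $(\frac12,0,0)$.

The first step has $t=0$ and $d>0$, and all other steps have $0<t<1$. Hence the data are interpolated by a continuously differentiable $\beta:[0,1]\to[0,1]$ with $\beta(1)=1$. Interpolate $\gamma$ linearly, with $\gamma(1)=0$. The resulting error pair $E(\zeta)$ depends continuously on $\zeta$ in the norm $\|\cdot\|_\Omega$.

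*Step 2: linearization.* Put $\omega_j=1/(1+\xi_j\sigma)$ and $\omega_0=1/(1+\sigma/2)$. We claim that, uniformly in $\zeta$,

$$E(\zeta)=L\zeta+\mathcal R(\zeta),\qquad \|\mathcal R(\zeta)\|_\Omega\le C/N, \tag{11}$$

where

$$\begin{aligned}
(L\zeta)_v&=-\sigma(b_1+b_2)-2\sigma\sum_jc_j\omega_j,\\
(L\zeta)_y&=-\frac\sigma2\sum_ib_i\frac{\sqrt{1+\sigma}}{\sqrt{1+\tau_i\sigma}}-\sigma\sum_jc_j\big[\omega_j+(1+\sigma)\omega_j^2\big]-\sigma^3(1+\sigma)\omega_0^2\sum_je_j\omega_j^2.
\end{aligned}$$

On $\Omega$, the values $1+t\sigma$ stay uniformly away from $(-\infty,0]$ for $t\in[0,1]$. Also $\sum(|d_k|+q_k)=O(1)$. Thus all iterates and all products of consecutive slopes are bounded.

The steps (a) alone are Euler's method for the straight-line flow, whose coefficients are smooth in $\lambda$ uniformly on $\Omega$. At a grid time $\tau$ they give

$$v=(1+\tau\sigma)^{-1}+O(1/N),\qquad y=(1+\tau\sigma)^{-1}+O(1/N).$$

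The product of the remaining factors $g_k$ in (a) is $\sqrt{1+\tau\sigma}/\sqrt{1+\sigma}+O(1/N)$.

Throughout insertion $i$ of (b), both $v$ and $y$ equal $(1+\tau_i\sigma)^{-1}+O(N^{-9/10})$. Its steps satisfy $Jq(t-\tau_i)=b_i$. By (4), the insertion changes $v$ by $-b_i\sigma/(1+\tau_i\sigma)$ and $y$ by half as much, up to $O(N^{-9/5})$. Propagating these changes and multiplying by $1+\sigma$ gives the $b$ terms of $L$.

Throughout (c), both $v$ and $y$ equal $(1+\sigma)^{-1}+O(N^{-9/10})$. Formula (4) then gives the $c$ terms, again up to $O(N^{-9/5})$.

For loop $j$, put $A=e^{-\Delta_j\sigma\omega_j}$ and $A'=e^{-\Delta_j'\sigma\omega_0}$. Up to $O(\Delta_j^2/J')$, its four blocks multiply

$$y+\omega_j,\quad y+\omega_0,\quad y+\omega_j,\quad y+\omega_0$$

by $A$, $A'$, $1/A$, $1/A'$, respectively. They multiply $v$ by the squares of these factors. The composition of the four idealized maps fixes $v$ and translates $y$ by

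$$-(\omega_0-\omega_j)\frac{(1-A)(1-A')}{AA'}=-e_j\sigma^3\omega_0^2\omega_j^2+O(\Delta_j^3).$$

Here we used $\omega_0-\omega_j=(\xi_j-\frac12)\sigma\omega_0\omega_j$. Since $\sum\Delta_j^2\le2mN^{-9/10}$, the errors of all the loops total

$$O\big(m^{3/2}N^{-27/20}+mN^{-7/5}\big)=O(1/N).$$

This proves (11).

*Step 3: the linear problem.* Expanding $L$ at zero gives

$$\ell_1(L\zeta)=-\tfrac12(b_1+b_2),\qquad \ell_2(L\zeta)=\tfrac12\sum_i(1+\tau_i)b_i. \tag{12}$$

Let $G$ be a pair analytic near $\Omega$ and real on the real axis, with $\ell_1(G)=\ell_2(G)=0$. We construct $c,e$, linear in $G$, such that

$$G+L(0,c,e)\text{ is flat},\qquad |c|_1+|e|_1\le N^{3/100}\|G\|_\Omega. \tag{13}$$

First obtain $c$ by applying Lemma A.1, with $p=1$, to $(G_v-G_v(0))/(2\sigma)$. The first component of $G'=G+L(0,c,0)$ is then flat. By (12), $\ell_1(G')=\ell_2(G')=0$, so $[G'_y]_1=[G'_y]_2=0$.

Next obtain $e$ by applying Lemma A.1, with $p=2$, to the analytic function

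$$\frac{G'_y-G'_y(0)}{\sigma^3(1+\sigma)\omega_0^2}.$$

This makes the second component flat without changing the first. By the maximum principle, the divisions cost only constant factors. Hence $|c|_1+|e|_1\le C(m\varrho^m)^2\|G\|_\Omega$, which proves (13).

*Step 4: with diffusion.* The system (12) is nonsingular because $\tau_1\ne\tau_2$. Given $\zeta$, choose $b'$ so that $\ell_1$ and $\ell_2$ vanish on

$$G=\mathcal R(\zeta)+L(b',0,0).$$

By (11), $|b'|_1$ and $\|G\|_\Omega$ are $O(1/N)$. Obtain $c',e'$ from (13).

The map $\zeta\mapsto(b',c',e')$ is continuous, and its values have norm $O(N^{-97/100})$. It therefore maps the parameter ball into itself and has a fixed point by Brouwer's theorem.

At the fixed point, $E=\mathcal R+L\zeta$ is flat and bounded on $\Omega$. Moreover $|b|_1=O(1/N)$, so $q_k=O(N^{-2})$ and $\gamma=O(1/N)$. Formula (7) gives $E_v(0)=O(N^{-3})$, while $E_y(0)=0$. Now (10) and Lemma 2.1 prove part 2.

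*Step 5: without diffusion.* Restrict to $b=0$. The defect in (5) can no longer be removed, so we assign it to a polynomial that is small on $[0,\kappa-1]$. Put

$$\phi(\sigma)=\Big[\frac{\kappa-1}{2\nu^2}\Big(1-T_\nu\Big(1-\frac{2\sigma}{\kappa-1}\Big)\Big)\Big]^2.$$

Then $\phi=\sigma^2+O(\sigma^3)$ at zero, $0\le\phi\le(\kappa-1)^2/\nu^4$ on $[0,\kappa-1]$, and $\|\phi\|_\Omega\le C^\nu$. Choose $\nu=\lfloor c_0\log N\rfloor$, with $c_0>0$ so small that $\|\phi\|_\Omega\le N^{1/100}$.

By Lemma 3.1 and (12), $\ell_1(\mathcal R(\zeta))=0$. Since $\ell_1(\phi,0)=0$ and $\ell_2(\phi,0)=-3$, both functionals vanish on

$$G=\mathcal R(\zeta)+\tfrac13\ell_2(\mathcal R(\zeta))\,(\phi,0).$$

We have $\|G\|_\Omega=O(N^{-99/100})$. Thus (13) defines a continuous map of the ball of parameters $(0,c,e)$ into itself.

At a fixed point, $E+\frac13\ell_2(\mathcal R)(\phi,0)$ is flat, is bounded on $\Omega$, and vanishes at zero. Since $\ell_2(\mathcal R)=O(1/N)$, estimate (10) gives

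$$|E_v|\le\frac C{N\nu^4}+\frac C{N^3},\qquad |E_y|\le\frac{C\sigma}{N^3}\qquad\text{on }[0,\kappa-1].$$

This proves part 1. Q.E.D.

### Proof of Theorem 4.1

Since $Z_m\le Z_0=(\kappa-1)/(\kappa+1)$, we have $\delta<\kappa^{-1/2}\le\sqrt{1-Z_m}$. Thus $\delta<1<\Gamma$.

The tabulated values of $\beta$ strictly increase and have non-negative slopes. Those of $\alpha$ strictly decrease and have non-positive slopes. On each grid interval, choose a continuous derivative with the prescribed end values and integral, and with the appropriate strict sign in the interior. On the last interval, take $\alpha=0$ and let $\beta$ increase to $1$. Then $\alpha,\beta\ge0$ never vanish together, so (A2) holds.

We now evaluate (3). The first step has $g_0=\Gamma$ and $y_1=1$. A middle step acts as (4) with $t=s_{2j-1}$, $d=s_{2j-1}-s_{2j}$ and $q=0$. Its factor is

$$g_k=\frac{1+s_{2j}\sigma}{1+s_{2j-1}\sigma}.$$

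The last step has $g_{N-1}=\delta$, $w=1/(1+\sigma)$ and $\dot w=0$. Consequently $v_N=(\Gamma\delta U/V)^2=v^*$, and Lemma A.2 gives $|E_v|\le Z_m$ on $[0,\kappa-1]$.

A middle step replaces $y$ by $(1-u)y+u(-w)$, where $u=d\sigma w$ satisfies $0\le u\le\min\{1,d\sigma\}$. Thus $y$ stays in $[-1,1]$. The values of $d$ sum to less than $1$, so the total change of $y$ is at most $2\sigma$. Both $y_{N-1}$ and $1/(1+\sigma)$ therefore lie in $[\max\{-1,1-2\sigma\},1]$. The last step multiplies their difference by $\delta$, and hence

$$\frac{|E_y|}{\sqrt\sigma}\le\frac{2\delta(1+\sigma)\min\{1,\sigma\}}{\sqrt\sigma}\le4\delta\sqrt\kappa=Z_m.$$

Lemma 2.1 and (6) finish the proof. Q.E.D.

### Proof of Theorem 4.2

Take $m=N$ for part 1 and $m=2N$ for part 2. Choose the diagonal problem whose eigenvalues are the points $\sigma_0,\dots,\sigma_{2m+1}$ of Lemma A.2.

Put $Y=\prod_k(a(\lambda_k)+\beta(\lambda_k)\sigma)$. This polynomial has degree at most $m$ and, by (A2), is nonzero at each $\sigma_j$. By (3),

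$$v_N=\prod_kg_k^2+\sum_kq_k\prod_{j>k}g_j^2=\frac{\Pi}{Y^2},$$

where $\Pi$ is a polynomial that is non-negative on the whole real line. The numerator of each $g_k$ has degree at most two, and at most one if $q_k=0$. Thus $\deg\Pi\le2m$ in both parts.

Suppose that $\mathcal E<Z_m$, and consider

$$X=\Pi V^2-(1-Z_m)U^2Y^2,\qquad \deg X\le4m.$$

At $\sigma_j$, the sign of $X$ is that of $v_N-v^*$. Hence $(-1)^jX(\sigma_j)>0$. Also $X\ge0$ at the zeros of $U$, and $X\le0$ at the zeros of $V$. Thus $X$ has weakly alternating signs at the $4m+2$ points

$$-1/s_{2m}<\dots<-1/s_1<\sigma_0<\dots<\sigma_{2m+1},$$

with strict signs at the $\sigma_j$.

In the divided difference of order $4m+1$ at these points, all nonzero terms have the same sign, and at least one term is nonzero. But that divided difference vanishes because $\deg X\le4m$. This contradiction proves the theorem. Q.E.D.
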